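# Learning Tensor-Structured Covariance Matrices from Square-Root Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance of a random $d\times\cdots\times d$ tensor of order $K$ is often modelled as a short sum of Kronecker products or as a tensor train. Beyond $K=2$, existing polynomial-time estimators for these models require spectral gaps, and for $K=3$ they require up to $d^4$ samples. We give a polynomial-time estimator for any tree format and any order that needs only bounded kurtosis. It reaches relative Frobenius error $\varepsilon$ from $O(K^2rd/\varepsilon^2)$ samples for tensor-train rank $r$, and from $O(K\log K\cdot\sqrt S\,d/\varepsilon^2)$ samples for separation rank $S\le d$. For fixed $K$ these sample sizes scale as the square root of the number of parameters, and we prove that they are minimax optimal. We also settle a problem left open by Patarusau, Puchkin, Rakhuba and Noskov. For third-order tensor trains, the parametric rate is attainable in polynomial time under a spectral gap of order $d^{3/2}/\sqrt n$, in place of $d^2/\sqrt n$, with no additional distributional assumption.

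## 1 Introduction

Covariance matrices underlie principal component analysis, Gaussian modelling and preconditioned optimisation. Given independent centred vectors $x_1,\dots,x_n\in\mathbb R^D$, the task is to estimate $\Sigma=\mathbb E[xx^\top]$. In the worst case, the sample covariance needs about $D/\varepsilon^2$ observations to achieve $\|\widehat\Sigma-\Sigma\|_F\le\varepsilon\|\Sigma\|_F$. When each observation is a tensor with $K$ modes of size $d$, such as a video or a brain recording, $D=d^K$ and this is prohibitive.

The usual remedy is to impose structure on $\Sigma$. A single Kronecker product is compact but restrictive, so one allows a sum of a few Kronecker products, or more generally a tensor train. After its entries are rearranged, such a matrix is a low-rank tensor, and the sample covariance is a noisy observation of it.

For $K\ge3$ this reduction meets two obstacles. Low-rank tensor estimation is believed to be computationally hard at low signal strength. In addition, the noise is anisotropic and depends on the unknown $\Sigma$, which biases spectral methods. In this work we remove the bias, and we show that the computational obstacle then does not affect the worst-case sample complexity in relative error.

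### 1.1 Contributions

First, we propose an algorithm, XSVD, for covariance matrices in any tree format, and prove a dimension-free oracle inequality for it (Theorem 1). It assumes four moments and no spectral gap, incoherence or conditioning. For tensor trains the sample size is quadratic in the order. In contrast, TT-SVD applied to the sample covariance can need order $d^{K-1}$ samples at rank three (Proposition 4).

Secondly, we prove minimax lower bounds that match the upper bounds in the dimension, the rank and the accuracy (Theorem 3). They also show that polynomial dependence on the order is unavoidable for tensor trains.

Thirdly, we answer the question of Patarusau et al. (2025). They identify the gap and sample size requirements of their third-order estimator as its main drawback. They point to $\|\Sigma\|d^{3/2}/\sqrt n$ as the gap that should suffice, and leave the necessary debiasing to future work, expecting it to need further assumptions. Theorem 2 attains this threshold under their own distributional assumption. It also removes their second gap condition and lowers the worst-case sample size requirement from $d^4$ to $rd^2$.

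### 1.2 Relation to Prior Work

The rearrangement is due to Van Loan and Pitsianis (1993). For $K=2$, Tsiligkaridis and Hero (2013) obtained squared error of order $Sd^2\|\Sigma\|^2/n$ when $n\gtrsim d^2$. Masak et al. (2023) treated functional data. Puchkin and Rakhuba (2024) replaced $d$ by effective ranks, assuming that $n$ exceeds their squares. The closest work is that of Patarusau et al. (2025), who treat $K=3$ by TT-SVD followed by orthogonal iteration. For a single nonsingular Kronecker product and Gaussian data, maximum likelihood has stronger guarantees (Franks et al., 2021; He and Cheng, 2026). These rest on a group invariance that sums of Kronecker products lack.

Our algorithm combines two known devices. One is leaves-to-root truncation (Grasedyck, 2010; Oseledets, 2011), which also appears in the tomography of matrix product states (Cramer et al., 2010). The other is debiasing a Gram matrix by multiplying only independent observations, as in tensor completion (Montanari and Sun, 2018; Xia et al., 2021) and subspace recovery (Duchi et al., 2022). Our analysis shows that each truncation is controlled by a single Frobenius norm of the noise covariance. That norm is at most a multiple of $\|\Sigma\|_F^2$, and the multiple does not involve the sizes of the other modes. A square-root saving was found by Amsel et al. (2025) in a different model, where the learner chooses matrix-vector queries.

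### 1.3 Organization

Section 2 defines the tensor formats, and Section 3 states the two estimation problems. Section 4 gives the algorithms. Section 5 contains the results and their proofs, and Section 6 concludes. Supporting lemmas are proved in the appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_j(\cdot)$ for the $j$th largest singular value. We set $\operatorname{sym}(A)=(A+A^\top)/2$. All projections are orthogonal, and $c,C$ denote positive absolute constants.

Mode $v$ has size $d_v$, and $D=\prod_vd_v$. Let $H_v=\mathbb R^{d_v\times d_v}$ and $H=\bigotimes_vH_v$. The *rearrangement* $\mathcal R:\mathbb R^{D\times D}\to H$ is the linear isometry that sends a Kronecker product of matrices to their outer product. Throughout,
$$\Theta=\mathcal R(\Sigma),\qquad Z=\mathcal R(xx^\top),\qquad \mathbb EZ=\Theta .$$
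For a set $A$ of modes, $\Theta_{[A]}$ is the unfolding whose rows are indexed by $\bigotimes_{v\in A}H_v$. A projection on this space acts on $H$ by leaving the other modes unchanged.

Let $X$ be the $d_v\times(D/d_v)$ unfolding of $x$. The partial trace of $\Sigma$ over mode $v$ is $\operatorname{tr}_v\Sigma=\mathbb E[X^\top X]$. It is the sum of $d_v$ diagonal blocks of $\Sigma$, so
$$\|\operatorname{tr}_v\Sigma\|_F^2\le d_v\|\Sigma\|_F^2. \tag{1}$$
Up to a permutation of columns, $Z_{[v]}=X\otimes X$.

**Definition 1 (Separation rank; Beylkin and Mohlenkamp, 2002).** A matrix has separation rank at most $S$ if it equals $\sum_{s=1}^SA_{1,s}\otimes\cdots\otimes A_{K,s}$ for some $A_{k,s}\in\mathbb R^{d_k\times d_k}$.

**Definition 2 (Tree ranks).** Let $T$ be a tree whose vertices are the modes, where auxiliary modes with $d_v=1$ are allowed. Each edge $e$ splits the modes in two and so defines an unfolding $\Theta_{[e]}$. The matrix $\Sigma$ has tree ranks at most $(r_e)$ if $\operatorname{rank}\Theta_{[e]}\le r_e$ for every $e$.

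A path gives the tensor-train (TT) format. A star with an auxiliary centre gives the Tucker format, and a binary tree with auxiliary inner vertices gives the hierarchical Tucker format. A matrix of separation rank at most $S$ has all tree ranks at most $S$, for every tree. We put
$$R_v=\prod_{e\ni v}r_e,\qquad p_v=d_v^2R_v,\qquad \tau_e^2=\sum_{j>r_e}\sigma_j(\Theta_{[e]})^2 .$$
Thus $p_v$ is the number of parameters stored at vertex $v$. Each $\tau_e$ is at most the Frobenius distance from $\Sigma$ to any matrix with tree ranks at most $(r_e)$.

## 3 Problem Statement

We observe $n$ independent copies of a centred vector $x$ with covariance $\Sigma$. The tree and the ranks are inputs to the estimator.

### 3.1 Estimation in Relative Error

For a class $\mathcal C$ of nonzero covariance matrices and Gaussian data, the minimax risk is
$$\varepsilon^*(\mathcal C)=\inf_{\widehat\Sigma}\ \sup_{\Sigma\in\mathcal C}\ \frac{\mathbb E\|\widehat\Sigma-\Sigma\|_F^2}{\|\Sigma\|_F^2}.$$
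Our first goal is to attain this risk in polynomial time under the following condition, which Gaussian vectors satisfy with $\kappa=3$.

**Assumption 1 (Bounded kurtosis).** $\mathbb E\langle x,u\rangle^4\le\kappa\,(\mathbb E\langle x,u\rangle^2)^2$ for all $u\in\mathbb R^D$.

### 3.2 Estimation at the Parametric Rate

Let $K=3$, and suppose that $\Theta_{[1]}$ has rank $r_1$ and $\Theta_{[3]}$ has rank at most $r_3$. This model has
$$p=r_1d_1^2+r_1r_3d_2^2+r_3d_3^2$$
parameters. Our second goal is squared error of order $p\|\Sigma\|^2/n$ under the distributional assumption of Patarusau et al. (2025).

**Assumption 2.** We have $x=\Sigma^{1/2}\xi$ with $\mathbb E[\xi\xi^\top]=I$. For some $\omega\ge1$ and all $V$ with $\|V\|_F\le1/\omega$,
$$\log\mathbb E\exp(\xi^\top V\xi-\operatorname{tr}V)\le\omega^2\|V\|_F^2 .$$

Suppose that all mode sizes and effective ranks are of order $d$. Their Theorem 2.2 then requires $\sigma_{r_1}(\Theta_{[1]})\gtrsim\omega\|\Sigma\|d^2/\sqrt n$, a gap for mode 3, and $n\gtrsim d^4$. Their condition (12) proposes the exponent $3/2$ in place of $2$. For tensors with independent Gaussian noise, there is evidence that the corresponding exponent is the limit for polynomial time (Zhang and Xia, 2018).

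## 4 Estimation Problem and Algorithm

### 4.1 Estimating the Subspaces

Suppose that $M_1,M_2$ are independent unbiased estimates of a matrix $M$. Then $\operatorname{sym}(M_1M_2^\top)$ is unbiased for $MM^\top$, whatever the covariance of the noise. Let $\operatorname{Top}_r(M_1,M_2)$ be the projection onto its $r$ leading eigenvectors, ordered by signed eigenvalue. If the space has dimension at most $r$, this projection is the identity.

Root the tree. Let $A_v$ be the set of vertices in the subtree at $v$, and let $r_v$ be the rank on the edge from $v$ to its parent. We build projections $\Pi_v$ on $\bigotimes_{u\in A_v}H_u$, starting from the leaves. Once the children of $v$ are done, we set
$$P_v=I_{H_v}\otimes\bigotimes_{u\text{ child of }v}\Pi_u$$
and look for $\Pi_v$ inside the range of $P_v$.

### 4.2 Estimating the Root Core

At the root $o$, the range of $P_o$ is a subspace of $H$ of dimension at most $p_o$. We project a fresh sample covariance onto it.

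### 4.3 Final Algorithms

Let $h(v)=0$ if $v$ has no children, and otherwise let $h(v)$ be one more than the largest height of a child. Put $h=h(o)$.

**Algorithm 1 (XSVD).**

1. Form $2(h+1)$ disjoint batches of size $b=\lfloor n/(2h+2)\rfloor$. Call their rearranged sample covariances $Y^{\ell,1},Y^{\ell,2}$, for $\ell=0,\dots,h$.
2. Process the vertices $v\ne o$ in order of height. With $\ell=h(v)$, compute within the range of $P_v$
$$\Pi_v=\operatorname{Top}_{r_v}\big(P_vY^{\ell,1}_{[A_v]},\ P_vY^{\ell,2}_{[A_v]}\big).$$
3. Return $\widehat\Sigma=\mathcal R^{-1}(P_oY^{h,1})$.

**Algorithm 2 (Refined XSVD for $K=3$).**

1. Form five disjoint batches of size $b=\lfloor n/5\rfloor$, with rearranged sample covariances $Y^1,\dots,Y^5$.
2. Let $U_1=\operatorname{Top}_{r_1}(Y^1_{[1]},Y^2_{[1]})$.
3. Let $U_3$ project onto the $r_3$ leading left singular vectors of $(U_1Y^3)_{[3]}$.
4. Let $B$ project onto the row space of $(U_1U_3Y^4)_{[1]}$.
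5. Return $\widehat\Sigma=\mathcal R^{-1}(\widehat\Theta)$, where $\widehat\Theta_{[1]}=Y^5_{[1]}B$.

Both algorithms use only matrix products and spectral decompositions. Their running time is polynomial in the input size $nD$ and the number of vertices. Their outputs have the prescribed tree ranks. If a positive semidefinite output is preferred, projecting onto that cone does not increase the error.

## 5 Minimax Bounds for Tensor-Structured Covariance Matrices

Our main result does not assume that the model is correct.

**Theorem 1.** *Let Assumption 1 hold and let $n\ge2(h+1)$. For every $\Sigma$, Algorithm 1 satisfies*
$$\big(\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\big)^{1/2}\le\Big(\sum_e\tau_e^2\Big)^{1/2}+10\Big(\frac{\kappa(h+1)}{n}\sum_v\sqrt{R_v}\,\|\operatorname{tr}_v\Sigma\|_F^2\Big)^{1/2}. \tag{2}$$
*In particular, if $\Sigma\ne0$ has tree ranks at most $(r_e)$, then*
$$\frac{\mathbb E\|\widehat\Sigma-\Sigma\|_F^2}{\|\Sigma\|_F^2}\le\frac{100\,\kappa(h+1)}{n}\sum_v\sqrt{p_v}. \tag{3}$$

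The first term of (2) is the usual error bound for the hierarchical SVD of $\Sigma$ itself. In the following corollaries there are $K$ modes of size $d$, and $n\ge 2K$.

**Corollary 1 (Tensor trains).** *If all TT ranks of $\Sigma$ are at most $r$, the left side of (3) is at most $100\kappa K^2rd/n$.*

**Corollary 2 (Separation rank).** *If $\Sigma$ has separation rank at most $S$, then for a suitable tree the left side of (3) is at most*
$$100\kappa K\big(\lceil\log_2K\rceil+1\big)\frac{\sqrt S\,(d+S)}{n}.$$
*For $K=2$ it is at most $400\kappa\sqrt S\,d/n$.*

For Corollary 1, root the path at one end. For Corollary 2, use a balanced binary tree with all ranks equal to $S$. Its leaves have $p_v=Sd^2$ and its auxiliary vertices have $p_v\le S^3$. For $K=2$, use a single edge. When $K\ge3$, the output need not itself have separation rank $S$.

| Structure | Sample covariance | Worst-case requirement of earlier structured estimators | This work (upper and lower bound) |
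|---|---|---|---|
| Separation rank $S\le d^2$, $K=2$ | $d^2/\varepsilon^2$ | $n\gtrsim d^2$ (Puchkin and Rakhuba, 2024) | $\sqrt S\,d/\varepsilon^2$ |
| TT rank $r\le d^2$, $K\ge3$ | $d^K/\varepsilon^2$ | $K=3$, gaps, $n\gtrsim d^4$ (Patarusau et al., 2025) | $rd/\varepsilon^2$ |
| Separation rank $S\le d$, $K\ge3$ | $d^K/\varepsilon^2$ | As in the previous row | $\sqrt S\,d/\varepsilon^2$ |

*Table 1: Order-wise sample sizes for small relative error $\varepsilon$, with $K$ and $\kappa$ fixed.*

Table 1 compares worst cases. For an individual $\Sigma$ that meets their hypotheses, the earlier bounds can be smaller than (2). The next result addresses that regime.

**Theorem 2.** *In the setting of Section 3.2, let Assumption 2 hold. Suppose that*
$$\sigma_{r_1}(\Theta_{[1]})\ge C\omega\|\Sigma\|\sqrt{\frac{d_1^2+d_1d_2d_3}{n}},\qquad n\ge C\,(d_1^2+r_1d_2^2+d_3^2). \tag{4}$$
*Then, with probability at least $3/4$, Algorithm 2 satisfies $\|\widehat\Sigma-\Sigma\|_F^2\le C\omega^2\|\Sigma\|^2p/n$.*

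For equal mode sizes, (4) is the proposed threshold $\|\Sigma\|d^{3/2}/\sqrt n$. Like that threshold, Theorem 2 is stated in ambient dimensions, and it concerns the well-specified model.

Both theorems extend to confidence $1-\delta$, with larger constants and $n$ replaced by $n/\log(2/\delta)$. One runs the algorithm on $O(\log(2/\delta))$ disjoint groups and keeps the output with the smallest median distance to the others (Hsu and Sabato, 2016).

### 5.1 Tightness of Theorem 1

**Theorem 3.** *The minimax risk satisfies the following bounds, where $d\ge2$.*

*(a) Consider a tree with at least two vertices and all ranks equal to $a^2$, where $a$ is an integer and $d_u\ge a$ at every vertex $u$ of degree one. If $q=\max_v\sqrt{p_v}\ge2$, then $\varepsilon^*\ge c\min(1,q/n)$.*

*(b) For TT rank $r\le d^2$ and $K\ge3$, we have $\varepsilon^*\ge c\min(1,rd/n)$.*

*(c) For separation rank $S\le d^2$ and $K\ge2$, we have $\varepsilon^*\ge c\min(1,\sqrt S\,d/n)$.*

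*(d) For TT rank $r\ge4$ and $n\ge Kd$, we have $\varepsilon^*\ge c\sqrt{Kd}/n$.*

In the setting of (a), and for $n\ge q$, the bound (3) is therefore optimal up to a factor that depends only on the tree. The hard instances may be singular. Adding $\eta I$ for a small $\eta>0$ makes them nonsingular and raises each rank by at most one. It cannot help the estimator, which could add this noise itself.

There is no conflict with the conjectured hardness of tensor estimation. When $\Sigma$ is close to $I$, a component below the threshold $\sqrt{D/n}$ accounts for only about a $1/n$ fraction of $\|\Sigma\|_F^2$.

The next result shows that the debiasing cannot be dropped.

**Proposition 4.** *Let $d\ge3$, $K\ge2$ and $m=\lfloor(d-1)/2\rfloor d^{K-2}$. There is a Gaussian distribution whose covariance has separation rank at most three and the following property. If $n<m/256$, then with probability at least $1/2$, rank-three TT-SVD of the rearranged sample covariance has squared error at least $\|\Sigma\|_F^2/3$.*

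### 5.2 Roadmap for the Proofs

The projections in Algorithm 1 are nested, so its squared error is at most a sum of one loss per vertex. Lemma 1 bounds each loss without a gap. The noise enters that bound only through the Frobenius norm of one second-moment matrix. Lemma 2 bounds this norm by comparing two independent observations, and this is the step in which the sizes of the other modes disappear.

Theorem 2 uses the same cross product, now controlled in operator norm by Lemma 3. Theorem 3 embeds the two-block problem of Lemma 4 in each class.

### 5.3 Proofs of the Theorems

**Lemma 1.** *Let $M$ be a fixed matrix. Let $W_1,W_2$ be independent centred matrices with $\mathbb E[W_i^\top W_i]=\Lambda$, and put $\widehat\Pi=\operatorname{Top}_r(M+W_1,M+W_2)$. With $\tau^2=\sum_{j>r}\sigma_j(M)^2$,*
$$\big(\mathbb E\|(I-\widehat\Pi)M\|_F^2\big)^{1/2}\le\tau+5\big(\sqrt r\,\|\Lambda\|_F\big)^{1/2}.$$

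**Lemma 2.** *Let Assumption 1 hold and let $A$ be a set of modes containing $v$. Let $P=I_{H_v}\otimes Q$, where $Q$ is a fixed projection of rank at most $k$ on the modes $A\setminus\{v\}$. Then*
$$\big\|\mathbb E[Z_{[A]}^\top PZ_{[A]}]\big\|_F\le\kappa\sqrt k\,\|\operatorname{tr}_v\Sigma\|_F^2 .$$

**Proof of Theorem 1.** For $v\ne o$, let $L_v=\|(P_v-\Pi_v)\Theta\|_F$. The range of $\Pi_v$ lies in that of $P_v$, so
$$\|(I-\Pi_v)\Theta\|_F^2=\|(I-P_v)\Theta\|_F^2+L_v^2 .$$
The projections of the children of $v$ commute, and their product is $P_v$. Hence $I-P_v\preceq\sum_{u\text{ child of }v}(I-\Pi_u)$. Induction from the leaves gives $\|(I-P_o)\Theta\|_F^2\le\sum_{v\ne o}L_v^2$, and so
$$\|\widehat\Sigma-\Sigma\|_F^2\le\sum_{v\ne o}L_v^2+\|P_o(Y^{h,1}-\Theta)\|_F^2. \tag{5}$$

Put $\delta_v=\kappa\sqrt{R_v}\,\|\operatorname{tr}_v\Sigma\|_F^2/b$. Fix $v\ne o$ with parent edge $e$, and condition on the batches of index less than $h(v)$. This fixes $P_v$. We apply Lemma 1, within the range of $P_v$, to
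$$M=P_v\Theta_{[A_v]},\qquad W_i=P_v(Y^{h(v),i}-\Theta)_{[A_v]} .$$
Projecting does not increase singular values, so $\tau\le\tau_e$. Moreover,
$$0\preceq\Lambda\preceq b^{-1}\,\mathbb E[Z_{[A_v]}^\top P_vZ_{[A_v]}].$$
Lemma 2 with $k=R_v/r_v$ gives $\sqrt{r_v}\,\|\Lambda\|_F\le\delta_v$. Thus $\mathbb EL_v^2\le(\tau_e+5\sqrt{\delta_v})^2$.

For the root, take $A$ to be the set of all modes in Lemma 2. Its left side is then $\mathbb E\|P_oZ\|_F^2$, so the last term of (5) has expectation at most $\delta_o$. The triangle inequality in $\ell_2$ gives
$$\big(\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\big)^{1/2}\le\Big(\sum_e\tau_e^2\Big)^{1/2}+5\Big(\sum_v\delta_v\Big)^{1/2}.$$
Since $b\ge n/(4h+4)$, this proves (2). Inequality (3) follows from (1). ∎

**Lemma 3.** *Let Assumption 2 hold with $\|\Sigma\|=1$. Let $W$ be the average of $b$ independent copies of $Z-\Theta$.*

*(a) For a fixed projection $P$ on $H$, we have $\mathbb E\|PW\|_F^2\le2\omega^2\operatorname{rank}(P)/b$.*

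*(b) For any unfolding, and fixed matrices $F,G$ with $\operatorname{rank}F+\operatorname{rank}G\le k\le b/3$,*
$$\mathbb E\|FW_{[A]}G\|\le7\omega\|F\|\,\|G\|\sqrt{k/b}.$$

*(c) If $b\ge6d_1^2$ and $W'$ is an independent copy of $W$, then $\mathbb E\|W_{[1]}(W'_{[1]})^\top\|\le C\omega^2(d_1^2+D)/b$.*

**Proof of Theorem 2.** Rescale so that $\|\Sigma\|=1$. Write $Y^j=\Theta+W^j$, $M=\Theta_{[1]}$ and $\sigma=\sigma_{r_1}(M)$. Let $U$ and $V$ project onto the column and row spaces of $M$, and put $\overline W=(W^1+W^2)_{[1]}/2$. By Lemma 3(b,c), condition (4) and Markov's inequality, each of the events
$$\|\overline WV\|\le\sigma/8,\qquad \|W^1_{[1]}(W^2_{[1]})^\top\|\le\sigma^2/64$$
has probability at least $19/20$. Suppose that both occur.

We first control $U_1$. With $\widetilde M=M+\overline WV$,
$$\operatorname{sym}\big(Y^1_{[1]}(Y^2_{[1]})^\top\big)=\widetilde M\widetilde M^\top+\Delta,\qquad \Delta=\operatorname{sym}\big(W^1_{[1]}(W^2_{[1]})^\top\big)-\overline WV\overline W^\top .$$
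Here $\|\Delta\|\le\sigma^2/32$. The matrix $\widetilde M$ has rank $r_1$, and $\sigma_{r_1}(\widetilde M)\ge7\sigma/8$. Let $\widetilde U$ project onto its column space. The identity $(I-\widetilde U)M=-(I-\widetilde U)\overline WV$ gives $\|(I-\widetilde U)U\|\le1/8$. The $\sin\theta$ theorem of Davis and Kahan (1970) gives
$$\|(I-U_1)\widetilde U\|\le\frac{\|\Delta\|}{\sigma_{r_1}(\widetilde M)^2-\|\Delta\|}\le\frac2{47}.$$
Hence $\|(I-U_1)U\|<1/2$. Therefore $\|U_1y\|\ge\|y\|/2$ on the column space of $M$, and
$$\|\widehat\Sigma-\Sigma\|_F^2=\|M(I-B)\|_F^2+\|W^5_{[1]}B\|_F^2\le4\|U_1M(I-B)\|_F^2+\|W^5_{[1]}B\|_F^2 .$$

The range of $B$ lies in $H_2\otimes\operatorname{range}(U_3)$, so
$$\|U_1M(I-B)\|_F^2=\|(I-U_3)U_1\Theta\|_F^2+\|(U_1U_3\Theta)_{[1]}(I-B)\|_F^2 .$$
Since $(U_1U_3Y^4)_{[1]}(I-B)=0$, the second term is at most $\|U_1U_3W^4\|_F^2$. For the first term, put $M'=(U_1\Theta)_{[3]}$ and $W'=(U_1W^3)_{[3]}$. The matrix $M'$ has rank at most $r_3$, and
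$$\|(I-U_3)M'\|\le\sigma_{r_3+1}(M'+W')+\|W'\|\le2\|W'\| .$$
Combining these estimates gives
$$\|\widehat\Sigma-\Sigma\|_F^2\le16r_3\|W'\|^2+4\|U_1U_3W^4\|_F^2+\|W^5_{[1]}B\|_F^2 .$$

In each term the projections are independent of the noise, and $\operatorname{rank}B\le r_1$. Lemma 3(a,b) yields
$$\mathbb E\|W'\|\le7\omega\sqrt{\frac{d_3^2+r_1d_2^2}{b}},\qquad \mathbb E\|U_1U_3W^4\|_F^2\le\frac{2\omega^2r_1r_3d_2^2}{b},\qquad \mathbb E\|W^5_{[1]}B\|_F^2\le\frac{2\omega^2r_1d_1^2}{b}.$$
Each of these three variables exceeds 20 times its bound with probability at most $1/20$. A union bound over the five events completes the proof. ∎

**Lemma 4.** *Let $1\le s\le m$ and $\theta=\sqrt{m/s}$. Let $\mathcal G_{s,m}$ be the class of positive semidefinite matrices*
$$\begin{pmatrix}\theta I_s&F^\top\\F&I_m\end{pmatrix},\qquad F\in\mathbb R^{m\times s}.$$
*Then $\varepsilon^*(\mathcal G_{s,m})\ge c\sqrt{sm}/\max(n,m)$.*

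**Proof of Theorem 3.** Suppose that a class contains every nonzero covariance supported on some subspace of dimension $q\ge2$. Lemma 4 with $s=m=\lfloor q/2\rfloor$ then gives $\varepsilon^*\ge c\min(1,q/n)$.

For (a), let $v$ maximise $p_v$. In each component of $T-v$, choose a vertex of degree one in $T$. Form the tensor product of $\mathbb R^{d_v}$ at $v$, an $a$-dimensional subspace at each chosen vertex, and a line at every other vertex. Its dimension is $d_va^{\deg v}=q$. For any edge, the side that does not contain $v$ contains at most one chosen vertex. Every matrix supported on this subspace therefore has tree ranks at most $a^2$.

Part (b) follows from (a) with $a=\lfloor\sqrt r\rfloor$, since an inner vertex of the path has $\sqrt{p_v}=da^2\ge rd/4$.

For (c), let $a=\lfloor\sqrt S\rfloor$ and use the subspace $\mathbb R^d\otimes\mathbb R^a\otimes e_1\otimes\cdots\otimes e_1$. Expanding in the $a^2$ matrix units of the second mode shows that every matrix supported on it has separation rank at most $S$.

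For (d), let $\psi=e_1^{\otimes K}$. Let $Q$ project onto the $m=K(d-1)$ product basis vectors that differ from $\psi$ in exactly one mode. The class $\mathcal G_{1,m}$ is realised by matrices
$$\theta\psi\psi^\top+Q+f\psi^\top+\psi f^\top,\qquad f\in\operatorname{range}(Q).$$
Across any edge, with subscripts marking the two sides, we have $f=f_L\otimes\psi_R+\psi_L\otimes f_R$ and $Q=Q_L\otimes\psi_R\psi_R^\top+\psi_L\psi_L^\top\otimes Q_R$. Only the left factors $\psi_L\psi_L^\top$, $Q_L$, $f_L\psi_L^\top$ and $\psi_Lf_L^\top$ occur. All TT ranks are thus at most four, and Lemma 4 applies. ∎

## 6 Conclusion

For every fixed order, we have determined the sample complexity of estimating a covariance matrix in relative Frobenius error when its TT rank is at most $d^2$ or its separation rank is at most $d$. It scales as the square root of the number of parameters, and a polynomial-time algorithm attains it under bounded kurtosis. The same debiasing gives the parametric rate for third-order tensor trains at the proposed gap.

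Two questions remain open. The exact dependence on $K$ is unknown: for tensor trains it lies between $\sqrt K$ and $K^2$. For $K\ge3$ and separation rank much larger than $d$, our upper and lower bounds do not match.

## Appendix A Supporting Results

**Proof of Lemma 1.** If $M$ has at most $r$ rows, then $\widehat\Pi=I$ and there is nothing to prove. Otherwise, let $\Pi$ project onto the $r$ leading left singular vectors of $M$, and put
$$J=\widehat\Pi-\Pi,\qquad L=\|(I-\widehat\Pi)M\|_F,\qquad W=W_1+W_2,\qquad\delta=\sqrt r\,\|\Lambda\|_F .$$
Then $\|J\|_F\le\sqrt{2r}$, $\|JM\|_F\le L+\tau$ and $\mathbb E[W^\top W]=2\Lambda$. By the choice of $\widehat\Pi$, we have $\langle J,(M+W_1)(M+W_2)^\top\rangle\ge0$. Therefore
$$L^2-\tau^2=-\langle J,MM^\top\rangle\le\langle JM,W\rangle+\langle J,W_1W_2^\top\rangle .$$

Let $V$ project onto the $2r$ leading right singular vectors of $M$, or onto its row space if $\operatorname{rank}M\le2r$. Put $N=M(I-V)$. For $j>2r$ we have $\sigma_j(M)^2\le\tau^2/r$, so $\|N^\top N\|_F\le\tau^2/\sqrt r$. Writing $\langle JM,W\rangle=\langle JM,WV\rangle+\langle J,WN^\top\rangle$, we obtain
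$$L^2-\tau^2\le\alpha(L+\tau)+\beta\tau+\zeta, \tag{6}$$
where
$$\alpha=\|WV\|_F,\qquad\beta=\sqrt{2r}\,\|WN^\top\|_F/\tau,\qquad\zeta=\sqrt{2r}\,\|W_1W_2^\top\|_F .$$
If $\tau=0$, then $N=0$ and we take $\beta=0$.

If $L+\tau>\sqrt\zeta$, dividing (6) by $L+\tau$ gives $L\le\tau+\alpha+\beta+\sqrt\zeta$. Otherwise this inequality is immediate. Next,
$$\mathbb E\alpha^2=2\langle\Lambda,V\rangle\le2\sqrt2\,\delta,\qquad\mathbb E\beta^2=4r\langle\Lambda,N^\top N\rangle/\tau^2\le4\delta .$$
Independence gives $\mathbb E\|W_1W_2^\top\|_F^2=\mathbb E\langle W_1^\top W_1,W_2^\top W_2\rangle=\|\Lambda\|_F^2$, so $\mathbb E\zeta\le\sqrt2\,\delta$. Minkowski's inequality finishes the proof, because $2^{3/4}+2+2^{1/4}<5$. ∎

**Proof of Lemma 2.** Any matrix $G\succeq0$ can be written as $\sum_ju_ju_j^\top$. Minkowski's inequality and Assumption 1 then give
$$\mathbb E(x^\top Gx)^2\le\kappa\,(\mathbb E\,x^\top Gx)^2. \tag{7}$$

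Let $F=\mathbb E[Z_{[v]}^\top Z_{[v]}]$. For any matrix $N$ acting on the modes outside $A$,
$$\big\langle\mathbb E[Z_{[A]}^\top PZ_{[A]}],N\big\rangle=\langle F,Q\otimes N\rangle\le\sqrt k\,\|F\|_F\|N\|_F .$$
It remains to bound $\|F\|_F$. Let $X,X'$ be the mode-$v$ unfoldings of independent copies $x,x'$. Since $Z_{[v]}=X\otimes X$ up to a permutation of columns,
$$\|F\|_F^2=\mathbb E\langle X^\top X,X'^\top X'\rangle^2 .$$
For fixed $x'$, the inner product is a nonnegative quadratic form in $x$. Its mean is $\langle\operatorname{tr}_v\Sigma,X'^\top X'\rangle$, which is a nonnegative quadratic form in $x'$ with mean $\|\operatorname{tr}_v\Sigma\|_F^2$. Two applications of (7) give $\|F\|_F^2\le\kappa^2\|\operatorname{tr}_v\Sigma\|_F^4$. ∎

**Proof of Lemma 3.** For a unit tensor $N\in H$, the matrix $\Sigma^{1/2}\mathcal R^{-1}(N)\Sigma^{1/2}$ has Frobenius norm at most one. Assumption 2 and independence give
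$$\log\mathbb E\exp\big(t\langle W,N\rangle\big)\le\omega^2t^2/b\qquad\text{for }|t|\le b/\omega. \tag{8}$$

(a) Expanding (8) at $t=0$ gives $\mathbb E\langle W,N\rangle^2\le2\omega^2/b$. Sum this over an orthonormal basis of the range of $P$.

(b) Take $1/4$-nets of the unit spheres in the row space of $F$ and the column space of $G$. They give at most $9^k$ pairs $(u,w)$, and
$$\|FW_{[A]}G\|\le2\|F\|\,\|G\|\max_{u,w}|u^\top W_{[A]}w| .$$
Since $\log(2\cdot9^k)\le3k$, inequality (8) bounds the expected maximum by $3k/t+\omega^2t/b$. Choose $t=\sqrt{3kb}/\omega\le b/\omega$, and note that $4\sqrt3<7$.

(c) Put $\ell=d_1+D/d_1$ and $y=(\mathbb E\|W_{[1]}\|^2)^{1/2}$. Applying (b) conditionally on $W'$ gives
$$\mathbb E\|W_{[1]}(W'_{[1]})^\top\|\le10\,\omega d_1y/\sqrt b. \tag{9}$$

For a unit vector $u$, Assumption 2 gives $\mathbb P(\langle x,u\rangle^2>1+\omega t)\le e^{1-t}$. A union bound over $9^\ell$ pairs of net points then shows that $\mathbb E\|X\|^4\le C\omega^2\ell^2$, where $X$ is the mode-1 unfolding of $x$. Let $N_i=(Z_i-\Theta)_{[1]}$. Since $\|Z_{[1]}\|=\|X\|^2$, we have $\mathbb E\|N_i\|^2\le C\omega^2\ell^2$.

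We use the standard decoupling inequality
$$\mathbb E\Big\|\sum_{i\ne j}N_iN_j^\top\Big\|\le4b^2\,\mathbb E\|W_{[1]}(W'_{[1]})^\top\| .$$
To see it, write the sum as four times the average of $\sum_{i\in I,\,j\notin I}N_iN_j^\top$ over subsets $I$. Replace the second factors by independent copies, and restore the missing centred terms by Jensen's inequality.

Splitting $W_{[1]}W_{[1]}^\top$ into the terms with $i=j$ and those with $i\ne j$, and using (9), we get
$$y^2\le C\omega^2\ell^2/b+40\,\omega d_1y/\sqrt b .$$
Hence $y\le C\omega\ell/\sqrt b$. Substituting this into (9) proves (c). ∎

**Proof of Lemma 4.** A uniformly random $G\in\{\pm1\}^{m\times s}$ has $\mathbb E\|G\|\le C\sqrt m$ (Vershynin, 2018, Theorem 4.4.5). So at least half of these matrices satisfy $\|G\|\le C_0\sqrt m$, for an absolute constant $C_0$. By Hoeffding's inequality, a Hamming ball of radius $sm/4$ contains at most a fraction $e^{-sm/8}$ of all sign matrices.

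By greedy selection, or by taking a pair $\pm G$, we obtain $L\ge\max(2,e^{sm/8}/2)$ such matrices with $\|G_i-G_j\|_F^2\ge sm$ for $i\ne j$. In particular, $\log L\ge sm/16$. Adding $G_0=0$ preserves the separation.

Let $\gamma^2=c_1/\max(n,m)$ with $c_1=\min(1/256,\,1/(4C_0^2))$. Let $J=\operatorname{diag}(\theta I_s,I_m)$, and set
$$\Sigma_j=J^{1/2}(I+\Delta_j)J^{1/2},\qquad\Delta_j=\gamma\begin{pmatrix}0&G_j^\top\\G_j&0\end{pmatrix}.$$
Then $\|\Delta_j\|\le1/2$, so $\Sigma_j\in\mathcal G_{s,m}$ and $\|\Sigma_j\|_F^2\le\frac94\|J\|_F^2=9m/2$. Also $\|\Sigma_i-\Sigma_j\|_F^2\ge2\theta\gamma^2sm$ for $i\neq j$. The Kullback–Leibler divergence of the sample under $\Sigma_j$ from that under $\Sigma_0$ is
$$\tfrac n2\big(\operatorname{tr}\Delta_j-\log\det(I+\Delta_j)\big)\le\tfrac n2\|\Delta_j\|_F^2\le n\gamma^2sm\le\tfrac1{16}\log L .$$

We now apply Fano's method (Tsybakov, 2009, Theorem 2.5). When $L\ge2$ and the divergences are at most $\frac1{16}\log L$, every estimator errs by at least half the separation with probability at least $1/4$ under some hypothesis. The worst-case mean squared error is thus at least $\theta\gamma^2sm/8$. Dividing by $9m/2$ gives $\varepsilon^*\ge\gamma^2\sqrt{sm}/36$. ∎

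**Proof of Proposition 4.** Choose two disjoint subsets of $\{2,\dots,d\}$, each of size $\lfloor(d-1)/2\rfloor$. Let $Q_2,Q_3$ be the corresponding coordinate projections of mode 2, tensored with the identity on the later modes. Each has rank $m$. With $\psi=e_1^{\otimes(K-1)}$, let
$$\Sigma=e_1e_1^\top\otimes\psi\psi^\top+m^{-1/2}\big(e_2e_2^\top\otimes Q_2+e_3e_3^\top\otimes Q_3\big),$$
so that $\|\Sigma\|_F^2=3$.

The nonzero rows of the mode-1 unfolding of the rearranged sample covariance are its blocks $S_{ij}$ with $i,j\le3$. They have disjoint supports. Hence the matrices $e_ie_j^\top$ are left singular vectors, with singular values $\|S_{ij}\|_F$. For $i,j\in\{2,3\}$,
$$\|S_{ij}\|_F^2=\frac{\operatorname{tr}(G_iG_i^\top G_jG_j^\top)}{mn^2},$$
where $G_2,G_3$ are $n\times m$ standard Gaussian matrices.

We use the bound $\mathbb P(\sigma_n(G_i)<\sqrt m-\sqrt n-t)\le e^{-t^2/2}$ of Davidson and Szarek (2001). Since $n<m/256$, both matrices satisfy $\sigma_n(G_i)\ge\sqrt m/2$ with probability at least $3/4$. On this event, all four blocks have $\|S_{ij}\|_F^2\ge m/(16n)>16$. On the other hand, $\|S_{11}\|_F$ has mean one, so it is at most $4$ with probability at least $3/4$.

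When both events occur, the three leading left singular vectors are orthogonal to $e_1e_1^\top$. The $(1,1)$ block of the output is then zero, and its squared error is at least $\|\psi\psi^\top\|_F^2=1$. ∎

## References

- N. Amsel et al. Query efficient structured matrix learning. arXiv preprint, 2025.
- G. Beylkin and M. Mohlenkamp. Numerical operator calculus in higher dimensions. *PNAS*, 2002.
- M. Cramer et al. Efficient quantum state tomography. *Nature Communications*, 2010.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- C. Davis and W. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 1970.
- J. Duchi, V. Feldman, L. Hu and K. Talwar. Subspace recovery from heterogeneous data with non-isotropic noise. *NeurIPS*, 2022.
- C. Franks, R. Oliveira, A. Ramachandran and M. Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583, 2021.
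- L. Grasedyck. Hierarchical singular value decomposition of tensors. *SIAM J. Matrix Anal. Appl.*, 2010.
- H. He and G. Cheng. Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488, 2026.
- D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- T. Masak, S. Sarkar and V. Panaretos. Separable expansions for covariance estimation via the partial inner product. *Biometrika*, 2023.
- A. Montanari and N. Sun. Spectral algorithms for tensor completion. *Comm. Pure Appl. Math.*, 2018.
- I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 2011.
- A. Patarusau, N. Puchkin, M. Rakhuba and F. Noskov. Dimension-free bounds for covariance estimation with tensor-train structure. arXiv:2510.08174, 2025.
- N. Puchkin and M. Rakhuba. Dimension-free structured covariance estimation. *COLT*, 2024.
- T. Tsiligkaridis and A. Hero. Covariance estimation in high dimensions via Kronecker product expansions. *IEEE Trans. Signal Process.*, 2013.
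- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- C. Van Loan and N. Pitsianis. Approximation with Kronecker products. *Linear Algebra for Large Scale and Real-Time Applications*, 1993.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- D. Xia, M. Yuan and C.-H. Zhang. Statistically optimal and computationally efficient low rank tensor completion from noisy entries. *Ann. Statist.*, 2021.
- A. Zhang and D. Xia. Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory*, 2018.
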